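# A Counting Proof of Limited Stochasticity for Optimal Stationary Control in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montúfar, Ghazi-Zahedi and Ay showed that a finite partially observable Markov decision process (POMDP) has an optimal memoryless policy whose stochasticity is bounded in terms of the number of ambiguous sensor states. We prove this by comparing the number of variables with the number of equations in a linear program. The argument treats average and discounted rewards together and uses no value functions, determinants, or limits in the discount factor. The same count gives the stronger bound of Montúfar and Rauh. Sharpness follows by completing a square.

**Keywords:** POMDP, memoryless stochastic policy, average reward, discounted reward, linear programming

## 1 Introduction

An agent in a finite Markov decision process (MDP) sees the state of the world and gains nothing by randomizing its actions. In a POMDP it sees only a sensor state, which several world states may share. If it also lacks memory, randomization can be necessary (Singh et al., 1994). Montúfar et al. (2015) bounded how much is needed. If $U$ is the set of ambiguous sensor states and $A$ the set of actions, then some optimal stationary policy lies in a face of the policy polytope of dimension $|U|(|A|-1)$, and this bound is sharp.

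Their proof for average rewards decomposes the feasible state-action distributions into convex pieces and locates the extreme points by estimating dimensions of images and fibers. Discounted rewards are handled separately, by policy improvement. Montúfar and Rauh (2017) showed that $k$ actions suffice at a sensor state shared by $k$ world states. They use cones of policy improvements, followed by a uniform limit in the discount factor under an irreducibility and aperiodicity assumption. See Montúfar et al. (2019) for further work on the average case.

The simplest earlier proof that we know of is due to Müller and Montúfar (2022, Theorem 4, Corollary 39, Proposition 7). They write the discounted reward as a quotient of determinants, show that it has degree one in each unambiguous row of the policy, and show that such functions are maximized at vertices. Average rewards require a further step. Related formulas for randomization at a single state of an MDP were given by Ortner (2005, Lemma 3.1) and Feinberg and Rothblum (2012).

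Our proof leaves the stationarity equations unsolved and only counts them. We keep the idea of Montúfar et al. (2015) of restricting to a set on which the problem is linear, but we choose a different set. We stop normalizing the world state distribution, and instead fix its entries at the $k$ states that can produce a given sensor state. If $n$ world states have positive weight and $m$ actions are used at that sensor state, we are left with a linear program with $n-k+m$ variables and $n$ equations. At a sparsest optimum this forces $m\le k$.

The tools are classical. Counting positive variables in linear programs is standard for MDPs, with or without constraints (Manne, 1960; Ross, 1989). Rescaling the variables and subtracting the optimal value are devices from fractional programming (Charnes and Cooper, 1962; Dinkelbach, 1967).

Section 2 fixes the setting. Section 3 puts both reward criteria in one form. Section 4 proves the theorem, and Section 5 concludes. Appendix A contains the example for sharpness.

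## 2 Partially observable Markov decision processes

A POMDP $(W,S,A,\alpha,\beta,R)$ consists of finite sets of world states, sensor states and actions, a transition kernel $\alpha(w'|w,a)$, a sensor kernel $\beta(s|w)$, and a reward $R(w,a)\in\mathbb R$. A *stationary policy* is a kernel $\pi(a|s)$. These form a polytope $\Delta_{S,A}$, and we call $\pi(\cdot|s)$ the *row* of $s$. A policy induces the transition matrix
$$P_\pi(w,w')=\sum_{s,a}\beta(s|w)\pi(a|s)\alpha(w'|w,a).$$

Given a start distribution $\mu\in\Delta_W$ and $\gamma\in(0,1)$, the average and discounted rewards are
$$\mathcal R(\pi)=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,R(w_t,a_t),\qquad \mathcal R^\gamma_\mu(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E\,R(w_t,a_t).$$
For average rewards we assume, as do Montúfar et al. (2015), that each $P_\pi$ has a unique stationary distribution $p^\pi$. Transient states are allowed. For discounted rewards we assume nothing.

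A policy is *$d$-stochastic* if it has at most $|S|+d$ positive entries, that is, if it lies in a face of $\Delta_{S,A}$ of dimension at most $d$. It is *at least $d$-stochastic* if it has at least $|S|+d$ positive entries. We write
$$W_s=\{w:\beta(s|w)>0\},\qquad U=\{s:|W_s|>1\}.$$

## 3 Reward maximization over stationary pairs

Let $p\in\mathbb R^W$ be nonnegative and nonzero, but not necessarily normalized, and let $\pi\in\Delta_{S,A}$. We call $(p,\pi)$ a *stationary pair* if
$$p(w')=\sum_{w,s,a}p(w)\beta(s|w)\pi(a|s)\,\alpha(w'|w,a)\qquad\text{for all }w'\in W. \tag{1}$$
Its *value* is
$$r(p,\pi)=\sum_{w,s,a}p(w)\beta(s|w)\pi(a|s)\,R(w,a). \tag{2}$$
The time averages of the world state distributions converge to $p^\pi$, so $\mathcal R(\pi)=r(p^\pi,\pi)$. Maximizing the average reward therefore means maximizing $r$ over the stationary pairs with $p\in\Delta_W$.

Discounting is a special case, by the usual restart construction. Replace $\alpha$ by
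$$\alpha_\gamma(w'|w,a)=\gamma\,\alpha(w'|w,a)+(1-\gamma)\mu(w'). \tag{3}$$
For $p\in\Delta_W$, equation (1) becomes $p=(1-\gamma)\mu+\gamma pP_\pi$. Iterating shows that its only solution is $p=(1-\gamma)\sum_t\gamma^t\mu P_\pi^t$, which has value $(1-\gamma)\mathcal R^\gamma_\mu(\pi)$.

The following example shows why we allow unnormalized $p$.

**Example 1.** In world state $1$ the agent chooses to move to state $2$ with probability $q$, and otherwise stays. From state $2$ it returns with probability $1/2$. Equation (1) reads $p(2)=2q\,p(1)$. Fixing $p(1)+p(2)=1$ gives the curve $p(2)=2q/(1+2q)$. Fixing $p(1)=1$ gives the line $p(2)=2q$.

## 4 Determinism of optimal stationary policies

**Theorem 2.** *The following hold for average rewards, and for discounted rewards with any given $\gamma$ and $\mu$.*

*(a) Every POMDP has an optimal stationary policy that uses at most $\max\{1,|W_s|\}$ actions at each sensor state $s$. In particular, this policy is deterministic outside $U$ and hence $|U|(|A|-1)$-stochastic.*

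*(b) Let $W,S,A$ be given with $|A|\ge2$, and let $1\le u\le|S|$ be an integer with $u|A|\le|W|$. There are $\alpha,\beta,R$ with $|U|=u$ for which every optimal stationary policy is at least $|U|(|A|-1)$-stochastic.*

**Proof of Theorem 2.** The stationary pairs with $p\in\Delta_W$ form a nonempty compact set, so $r$ attains a maximum on it. Subtract a constant from $R$ to make this maximum $0$. Since (1) and (2) are homogeneous in $p$, every stationary pair now has $r\le0$, and the policy of any pair with $r=0$ is optimal. Choose a stationary pair $(p,\pi)$ with $r=0$ that has the fewest positive entries, counted in $p$ and $\pi$ together.

Fix $s\in S$ and put
$$V=\operatorname{supp}p,\qquad k=|V\cap W_s|,\qquad m=|\operatorname{supp}\pi(\cdot|s)|.$$
If $k=0$, the row of $s$ has no effect on (1) or (2), so $m=1$ by minimality.

Suppose $k\ge1$. Treat as variables the $|V|-k$ entries of $p$ on $V\setminus W_s$ and the $m$ positive entries of the row of $s$. Hold all other entries fixed, so that $p$ stays nonzero. Whenever $p(w)$ is a variable, $\beta(s|w)=0$. Hence no product of two variables occurs, and (1) and (2) are affine in the variables.

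Nonnegative values of the variables give a stationary pair as soon as they satisfy $|V|$ equations: the row of $s$ sums to one, and (1) holds at all but one of the states in $V$. The other equations in (1) then follow:

- For $w'\notin V$, both sides vanish at the chosen pair. Each term therefore has a zero factor, and zero entries are held fixed.
- The omitted equation follows from the rest, since both sides of (1) sum over $w'$ to $\sum_wp(w)$.

Thus the chosen pair maximizes an affine function over the nonnegative solutions of $|V|$ linear equations. By Lemma 3 below, some maximizer has at most $|V|$ positive variables. All variables are positive at the chosen pair, so minimality gives
$$|V|-k+m\le|V|.$$
Hence $m\le k\le|W_s|$, which proves (a). Part (b) is the example in Appendix A. ∎

The lemma is the textbook fact that linear programs have basic optimal solutions.

**Lemma 3.** *If an affine function attains a maximum over the nonnegative solutions of $n$ linear equations, then some maximizer has at most $n$ positive coordinates.*

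**Proof of Lemma 3.** If a maximizer has more than $n$ positive coordinates, there is a line of solutions through it along which only these coordinates vary. The function has a local maximum on this line, so it is constant there. Move along the line to a nearest point at which one more coordinate vanishes, and repeat. ∎

**Remark 4.**

- *Sizes in the sharpness statement.* Montúfar et al. (2015) state sharpness for arbitrary $W,S,A$, while their examples have $|U||A|+1$ world states. Some restriction is necessary. If $|S|<|W|<|A|$, then $U\ne\emptyset$ by the pigeonhole principle, and (a) gives the strictly smaller bound $|U|(|W|-1)$. For all other sizes their statement holds. If $|A|=1$, the bound is zero. If $|W|\le|S|$, an injective sensor makes it zero. If $|W|\ge|A|\ge2$, part (b) applies with $u=1$. So we recover the statement in every case in which it is true.

- *Non-ergodic systems.* Uniqueness of $p^\pi$ was used only to identify $r$ with $\mathcal R$. Without it, the proof shows that the best value over all policies and all their stationary distributions is attained by a policy as in (a). This is the non-ergodic version noted by Montúfar et al. (2015).

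- *MDPs.* When $U=\emptyset$, part (a) gives a deterministic optimal stationary policy. The proof did not assume this fact.

## 5 Conclusions

The stochasticity bound comes from a single count. Fixing the weights of the world states behind a sensor state makes stationarity linear in the remaining weights and in that row of the policy. A sparsest optimum has no more variables than equations, so each fixed weight leaves room for one action. This gives the theorem of Montúfar, Ghazi-Zahedi and Ay, together with its refinement by Montúfar and Rauh, for both reward criteria.

## References

A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9:181–186, 1962.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37:129–153, 2012.

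A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6:259–267, 1960.

G. Montúfar, K. Ghazi-Zahedi, and N. Ay. Geometry and determinism of optimal stationary control in partially observable Markov decision processes. arXiv:1503.07206, 2015.

G. Montúfar and J. Rauh. Geometry of policy improvement. In *Geometric Science of Information*, 2017. arXiv:1704.01785.

G. Montúfar, J. Rauh, and N. Ay. Task-agnostic constraining in average reward POMDPs. In *ICLR Workshop on Task-Agnostic Reinforcement Learning*, 2019.

J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *International Conference on Learning Representations*, 2022. arXiv:2110.07409.

R. Ortner. Combinations and mixtures of optimal policies in unichain Markov decision processes are optimal. arXiv:math/0508319, 2005.

K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, 37:474–477, 1989.

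S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *International Conference on Machine Learning*, 1994.

## Appendix A. An example with a quadratic reward

We let the world record the last action and penalize repeating it, in the spirit of a two-state example of Singh et al. (1994).

**Proof of Theorem 2(b).** Choose $U\subseteq S$ of size $u$, and partition $W$ into nonempty cells $C_{s,a}$ indexed by $U\times A$. In each cell $C_{s,b}$ the sensor shows $s$. Since $|A|\ge2$, the set of ambiguous sensor states is exactly $U$. From $C_{s,b}$, action $a$ leads with probability $1/2$ to a fixed state of $C_{s,a}$, and otherwise to a uniformly random world state. This kernel is strictly positive, so stationary distributions are unique.

Apply (3), with $\gamma=1$ for average rewards. The resulting kernel makes the move to $C_{s,a}$ with probability $\theta=\gamma/2$, and otherwise draws a state from a fixed strictly positive distribution $\nu$. For a distribution $q$ on $W$, write $q(s,a)=q(C_{s,a})$ and $q(s)=\sum_aq(s,a)$. Put $\nu(a|s)=\nu(s,a)/\nu(s)$. For $w\in C_{s,b}$ define
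$$R(w,a)=\begin{cases}-1/\nu(s,a)&\text{if }a=b,\\0&\text{otherwise.}\end{cases}$$

The stationary distribution $p$ of a policy $\pi$ satisfies
$$p(s,a)=\theta\,p(s)\pi(a|s)+(1-\theta)\nu(s,a).$$
Summing over $a$ gives $p(s)=\nu(s)$. Hence, with sums over $U\times A$,
$$r(p,\pi)=-\sum_{s,a}\frac{p(s,a)\pi(a|s)}{\nu(s,a)}
=-(1-\theta)u-\theta\sum_{s,a}\frac{\pi(a|s)^2}{\nu(a|s)}
=-u-\theta\sum_{s,a}\frac{\big(\pi(a|s)-\nu(a|s)\big)^2}{\nu(a|s)}.$$
Every optimal policy therefore has $\pi(a|s)=\nu(a|s)>0$ on all of $U\times A$, and so is at least $|U|(|A|-1)$-stochastic. ∎
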